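# Distribution-free confidence intervals in functional partially linear quantile regression: a sharp eigenvalue threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study confidence intervals for a scalar coefficient in functional partially linear quantile regression. We construct an interval whose coverage holds at every sample size, assuming only independent observations, the conditional quantile restriction and a known bound on the norm of the slope function. We then ask how short such intervals can be at a regular distribution. Regularity means a Lipschitz conditional error density that is positive at the quantile, a slope strictly inside the bound, an identifiability condition, and moment conditions satisfied by Gaussian curves, among others. Let $\lambda_j$ be the eigenvalues of the curve and $\Omega=\limsup_{k}\sum_{k<j\le k^2}(\lambda_j/j)^{1/3}$. Root-$n$ length is attainable if and only if $\Omega<\infty$, and the Wald interval can be matched to first order if and only if $\Omega=0$. If $\lambda_j\asymp j^{-a}$, the optimal length has exact order $n^{-a/(a+2)}$ for $1<a<2$, and $n^{-1/2}(\log n)^{3/4}$ for $a=2$, which is the case of Brownian motion.

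**Keywords** Functional linear regression · Quantile regression · Finite sample inference · Optimal length

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) restricts one conditional quantile and leaves the rest of the error distribution free. At the true parameter the signs of the residuals therefore have a known law. This permits finite sample inference without further assumptions, which is impossible for a mean (Bahadur and Savage 1956). Chernozhukov et al. (2009) and Coudin and Dufour (2009) used the signs to build confidence regions for a finite dimensional parameter. Projecting such a region gives an interval for one coefficient, but the interval is conservative, and the loss grows with the number of nuisance parameters. Xie et al. (2025) studied related intervals in a finite dimensional linear model with contaminated noise.

When a covariate is a curve, the nuisance parameter is infinite dimensional. Cardot et al. (2005) and Kato (2012) obtained convergence rates in functional linear quantile regression, and Sang et al. (2022) developed asymptotic inference for the slope function. Lu et al. (2014), motivated by growth charts, added scalar and categorical covariates, as Shin (2009) had done for the mean. They stated a root-$n$ normal limit for the scalar coefficients, with a variance that depends on the error density. The model is attractive because it asks so little of the errors, yet inference from such limits needs a smooth error density and is only asymptotic.

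This paper determines when the same precision is available with no assumption on the errors beyond the model. Coverage is required for all distributions whose slope function lies in a given ball. Length is evaluated at a fixed, possibly heteroscedastic, distribution that satisfies Conditions C1–C4 of Sect. 4 and has its slope in the interior of the ball. The answer depends only on the eigenvalues of the curve. For curves with eigenvalues of order $j^{-a}$, finite sample validity costs nothing to first order if $a>2$. It costs a factor $(\log n)^{3/4}$ if $a=2$, and a power of $n$ if $1<a<2$. The simulation design of Lu et al. (2014) lies exactly on the boundary. To our knowledge, neither an interval with these properties nor the matching lower bounds have been published.

There are two main difficulties. Firstly, the cost of projecting out a function must be removed without losing exact coverage. We use one sign statistic to localize the parameter and a second to test the coefficient, following the two-step idea of Berger and Boos (1994) and Chaudhuri and Zivot (2011). The remainder is an empirical process over an ellipsoid. Its analysis follows the idea of the ellipsoid theorem in Talagrand (2014, Chap. 4), which also explains the exponent $3/4$ in the matching theorem of Leighton and Shor (1989). Secondly, a sharp lower bound must conceal a change of the coefficient at many frequencies at once, while the quantile restriction continues to hold exactly. Our recursive construction builds on the mixture method (Low 1997; Ingster and Suslina 2003), on hidden directions with vanishing low order moments (Diakonikolas et al. 2017), and on second order concentration as used by Bobkov et al. (2020).

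Section 2 describes the model and Sect. 3 constructs the interval. Its properties and the lower bounds are stated in Sect. 4. Section 5 gives examples. All proofs are in the Appendix.

## 2 Functional partially linear quantile regression model

Let $Y$ be a real response, $Z$ a random vector in $\mathbb R^p$ and $X$ a random element of $L^2[0,1]$. For a fixed $\tau\in(0,1)$, the model is
$$
Y=\int_0^1\beta_0(t)X(t)\,dt+Z^T\theta_0+\varepsilon,\qquad P(\varepsilon\le0\mid X,Z)=\tau. \tag{1}
$$
Regard $W=(Z,X)$ and $b_0=(\theta_0,\beta_0)$ as elements of $\mathcal H=\mathbb R^p\times L^2[0,1]$, so that $Y=\langle b_0,W\rangle+\varepsilon$. For a known $R<\infty$, the parameter set is
$$
\mathcal B=\{(\theta,\beta):\theta\in\mathbb R^p,\ \|\beta\|\le R\}.
$$
The target is $\ell(b_0)=\langle\ell,b_0\rangle$ for a given nonzero $\ell\in\mathcal H$. The main example is a coordinate of $\theta_0$.

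Fix $\alpha\in(0,1/2)$. A confidence set based on $n$ independent copies of $(W,Y)$ is *distribution-free* if it contains $\ell(b_0)$ with probability at least $1-\alpha$ whenever (1) holds with $b_0\in\mathcal B$. Confidence sets may be randomized, and $|\cdot|$ denotes their Lebesgue measure.

*Remark 1* Only the Hilbert space structure is used. Model (1) thus includes ordinary linear quantile regression, and partially linear quantile regression with a nonparametric component in a reproducing kernel Hilbert space.

## 3 Inference methods

Let $\psi(u)=\tau-I(u\le0)$ and $\rho_\tau(u)=u\psi(u)$. For $n\ge3$, split the sample into parts $I_1$ and $I_2$, each of size $n_0=\lfloor n/(2\log n)\rfloor$, and a part $I_3$ of size $N=n-2n_0$.

The two small parts are used to choose a direction. Let $\tilde b$ minimize $\sum_{i\in I_1}\rho_\tau(Y_i-\langle b,W_i\rangle)$ over $\mathcal B$. With $h=n^{-2/11}$, form the kernel estimator of Powell (1991) and put
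$$
\hat A=\frac1{2hn_0}\sum_{i\in I_2}I\big(|Y_i-\langle\tilde b,W_i\rangle|\le h\big)\,W_i\otimes W_i,\qquad \hat v=(\hat A+h^2)^{-1}\ell .
$$

For a vector $s=(s_i)_{i\in I_3}$, write $S(s)=N^{-1}\sum_{i\in I_3}s_iW_i$, and let $\|u\|_N^2=N^{-1}\sum_{i\in I_3}\langle u,W_i\rangle^2$. Define
$$
T_1(s)=\sup_{\|u\|\le1}\big\{2\langle u,S(s)\rangle-\|u\|_N^2\big\},\qquad T_2(s)=|\langle\hat v,S(s)\rangle| .
$$
The statistic $T_1$ is an offset process in the sense of Liang et al. (2015).

Let $s^*$ have independent coordinates equal to $\tau-1$ with probability $\tau$ and to $\tau$ otherwise. Holding the data fixed, let $c_1$ and $c_2$ be the smallest numbers such that
$$
P^*\{T_1(s^*)>c_1\}\le\frac{\alpha}{\log n},\qquad P^*\{T_2(s^*)>c_2\}\le\alpha-\frac{\alpha}{\log n}.
$$
Put $s_i(b)=\psi(Y_i-\langle b,W_i\rangle)$. Call $b\in\mathcal B$ *accepted* if $T_1(s(b))\le c_1$ and $T_2(s(b))\le c_2$. The proposed interval is
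$$
\hat C_n=\text{the closed convex hull of }\{\ell(b):b\text{ is accepted}\}. \tag{2}
$$
It uses no truncation level and no knowledge of the eigenvalues. Finding its endpoints is a combinatorial problem, and we make no claim of polynomial computing time.

## 4 Finite and large sample properties

**Theorem 1** *Suppose that the observations are independent and that each satisfies (1) with the same $b_0\in\mathcal B$. Then $P\{\ell(b_0)\in\hat C_n\}\ge1-\alpha$ for every $n\ge3$.*

To study length, let the observations have a fixed common law $P$. Write $\Gamma=E(W\otimes W)$ and $\|u\|_\Gamma^2=E\langle u,W\rangle^2$. Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\phi_j$ be the eigenvalues and eigenfunctions of $E(X\otimes X)$. For $\lambda_j>0$, let $\xi_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$ be the standardized score. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

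- **C1:** $E\|W\|^2<\infty$ and $E(ZZ^T)$ is nonsingular. Either $\|W\|$ is bounded, or $E|\langle u,W\rangle|^5\le C\|u\|_\Gamma^5$ for all $u\in\mathcal H$.
- **C2:** Given $W$, the error has a density $f(\cdot\mid W)$ with $f\le C$, $|f(u\mid W)-f(u'\mid W)|\le C|u-u'|$ and $f(0\mid W)\ge f_->0$.
- **C3:** There is $v\in\mathcal H$ with $Av=\ell$, where $A=E\{f(0\mid W)\,W\otimes W\}$.
- **C4:** $Z$ has moments of all orders. For each $q\ge2$ there is $C_q$ such that, for every finite vector $\xi$ of distinct standardized scores and every symmetric matrix $M$,
$$
\|\xi^TM\xi-\operatorname{tr}M\|_{L^q}\le C_q\|M\|_{HS}. \tag{3}
$$

Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Condition C2 requires no moments of the error and no smoothness of $f$ in $W$.

Condition C3 corresponds to the decomposition used by Shin (2009) and Lu et al. (2014). Suppose that $\varepsilon$ is independent of $W$ and that $Z=\eta+\langle g,X\rangle$, where $g_1,\dots,g_p\in L^2[0,1]$, $E(\eta X)=0$ and $\Sigma=E(\eta\eta^T)$ is nonsingular. If $\ell(b)$ is the $k$th coordinate of $\theta$, then C3 holds with $\langle v,W\rangle=(\Sigma^{-1}\eta)_k/f(0)$.

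Condition C4 is used only for the lower bounds. By the moment inequalities of Whittle (1960), (3) holds when $X=x_0+\sum_k\zeta_kx_k$, with fixed functions $x_k$ and independent standardized $\zeta_k$ whose moments of each order are bounded uniformly in $k$. This covers Gaussian curves, and also two groups of Gaussian curves with different means and a common covariance. The dependence between $Z$ and $X$ is not restricted by C4.

Let $V=\langle v,W\rangle$, $\sigma^2=\tau(1-\tau)EV^2$ and $\Xi_n=n^{-1}\sum_{i=1}^nV_i\psi(\varepsilon_i)$. Let $z$ be the upper $\alpha/2$ normal quantile. The ideal Wald interval is $\ell(b_0)+\Xi_n\pm z\sigma n^{-1/2}$. In the homoscedastic case above, $\sigma^2=\tau(1-\tau)(\Sigma^{-1})_{kk}/f^2(0)$, which is the variance in Lu et al. (2014). We say that sets $C_n$ *match the Wald interval* at $P$ if
$$
\sup_{t\in C_n}|t-\ell(b_0)-\Xi_n|\le z\sigma n^{-1/2}+o_p(n^{-1/2}). \tag{4}
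$$
Finally, define
$$
\Omega_k=\sum_{k<j\le k^2}\Big(\frac{\lambda_j}{j}\Big)^{1/3},\qquad \Omega=\limsup_{k\to\infty}\Omega_k,\qquad
r_n(a)=\begin{cases}n^{-1/2}(\log n)^{3/4},&a=2,\\ n^{-a/(a+2)},&1<a<2.\end{cases}
$$

**Theorem 2** *Assume C1–C3.*

*(a) If $\Omega=0$, then $\hat C_n$ satisfies (4).*

*(b) If $\Omega<\infty$, then $|\hat C_n|=O_p(n^{-1/2})$.*

*(c) If $\lambda_j\le Cj^{-a}$ with $1<a\le2$, then $|\hat C_n|=O_p(r_n(a))$.*

The converse holds even when coverage is required only asymptotically and only near $P$. Let $\mathcal N(P)$ consist of the pairs $(Q,b)$ with three properties: $Q$ satisfies (1) with parameter $b\in\mathcal B$; $W$ has the same law under $Q$ as under $P$; and the error has a conditional density $f_Q(u\mid W)$, continuous in $u$, with $\sup|f_Q-f|\le f_-/2$.

**Theorem 3** *Assume C1–C4 and $\|\beta_0\|<R$. Let $C_n$ be any confidence sets with*
$$
\liminf_{n\to\infty}\ \inf_{(Q,b)\in\mathcal N(P)}Q^n\{\ell(b)\in C_n\}\ge1-\alpha .
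$$

*(a) If $\Omega>0$, then $C_n$ does not satisfy (4) at $P$.*

*(b) If $\Omega=\infty$, then $|C_n|$ is not $O_p(n^{-1/2})$ at $P$.*

*(c) If $\lambda_j\ge cj^{-a}$ with $1<a\le2$, there is $c'>0$ such that $\liminf_nP^n\{|C_n|\ge c'r_n(a)\}\ge1-2\alpha$.*

Together the three theorems give the following characterization.

**Corollary 1** *Assume C1–C4 and $\|\beta_0\|<R$. Distribution-free intervals of length $O_p(n^{-1/2})$ at $P$ exist if and only if $\Omega<\infty$. Distribution-free intervals matching the Wald interval at $P$ exist if and only if $\Omega=0$. If $\lambda_j\asymp j^{-a}$ with $1<a\le2$, the optimal length at $P$ has exact order $r_n(a)$. The single interval (2) attains all these bounds.*

The exponents arise as follows. A random change of the slope in $d$ principal directions, which moves $\langle\beta,X\rangle$ by about $w$, can conceal a shift of order $(dw/n)^{1/2}$ in the target. These shifts add over disjoint frequency bands. Maximizing $\sum_k(2^kw_k/n)^{1/2}$ subject to $\sum_kw_k^2/\lambda_{2^k}\le1$ gives the order $n^{-1/2}\{\sum_j(\lambda_j/j)^{1/3}\}^{3/4}$. Only frequencies between two powers of $n$ contribute.

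*Remark 2* The lower bounds hold at each individual $P$, so they apply even to an interval designed for that $P$. A restriction on the slope cannot be avoided. If $R=\infty$ and all $\lambda_j$ are positive, condition (i) of Lemma 5 below is unnecessary, and the conclusion of Theorem 3(c) holds for every $a\in(1,2)$.

## 5 Examples

*Example 1* In the simulation of Lu et al. (2014), $X$ is Brownian motion, $\lambda_j=\{(j-1/2)\pi\}^{-2}$ and $\|\beta_0\|^2=10$. There is one normal and one Bernoulli covariate, which we take to be independent of each other and of $X$. The errors are normal, $t(3)$ or Cauchy. Conditions C1–C4 hold. For any $R>\sqrt{10}$, the optimal length for either scalar coefficient has order $n^{-1/2}(\log n)^{3/4}$.

*Example 2* Replace $X$ in Example 1 by fractional Brownian motion with Hurst index $H$, so that $\lambda_j\asymp j^{-2H-1}$ (Bronski 2003). For $H>1/2$, the interval (2) matches the Wald interval. For $H<1/2$, the optimal length has order $n^{-(2H+1)/(2H+3)}$.

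*Example 3* Suppose that the conditions of Corollary 1 hold and $\lambda_j\asymp j^{-2}(\log j)^{-\kappa}$. Then $\Omega_k\asymp(\log k)^{1-\kappa/3}$. The Wald interval can be matched if $\kappa>3$. If $\kappa=3$, root-$n$ length is attainable but (4) is not. If $\kappa<3$, root-$n$ length is impossible.

*Example 4* In linear quantile regression with finitely many covariates, $\Omega=0$. If the covariates have five moments, their Gram matrix is nonsingular and C2 holds, then (2) has finite sample coverage and matches the Wald interval. The first order loss from projection disappears.

## Appendix

We take $n$ large throughout. Besides Bernstein's inequality, we use three standard facts. Let $O_i=(W_i,\varepsilon_i)$ and let $e_i$ be independent random signs.

**(F1)** If $g(O,\cdot)$ vanishes at zero and is $L(O)$-Lipschitz, then for any class of real functions $u$,
$$
E\sup_u\Big|\sum_i\{g(O_i,u(W_i))-Eg(O_i,u(W_i))\}\Big|\le4E\sup_u\Big|\sum_ie_iL(O_i)u(W_i)\Big| .
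$$
This is symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12).

**(F2)** If $T=\sup_g\sum_ig(O_i)$ over a class of $[0,1]$-valued functions, then $T$ is self-bounding, and $\log E\exp(T)\le2ET$ (Boucheron et al. 2013, Theorem 6.12).

**(F3)** Let $g$ be a standard Gaussian vector. For a real $L$-Lipschitz function $\Psi$, $E\exp\{\Psi(g)-E\Psi(g)\}\le\exp(L^2/2)$. For a Lipschitz map $\Psi$ into a Euclidean space and $q\ge2$,
$$
\big\||\Psi(g)-E\Psi(g)|\big\|_{L^q}\le C\big\|\,\|D\Psi(g)\|_{HS}+\sqrt q\,\|D\Psi(g)\|_{op}\big\|_{L^q},
$$
with $C$ absolute. This follows from Pisier (1986, Theorem 2.2) and Gaussian concentration.

Let $U_r=\{u:b_0+u\in\mathcal B,\ \|u\|_\Gamma\le r\}$. This set is convex and contains zero. The set $U_1$ is bounded in $\mathcal H$, because $E(ZZ^T)$ is nonsingular. Under either alternative in C1, $E\|W\|^4$ and $E|V|^5$ are finite, and
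$$
E\langle u,W\rangle^4\le C\|u\|_\Gamma^2\|u\|^2,\qquad EV^2\langle u,W\rangle^2\le C\|u\|_\Gamma^2. \tag{5}
$$
Let $F(\cdot\mid W)$ be the conditional distribution function of $\varepsilon$. For $u\in U_1$, C2 gives
$$
E\{\rho_\tau(\varepsilon-\langle u,W\rangle)-\rho_\tau(\varepsilon)\}=E\int_0^{\langle u,W\rangle}\{F(t\mid W)-\tau\}dt\ge cE\min\{|\langle u,W\rangle|,\langle u,W\rangle^2\}\ge c\|u\|_\Gamma^2. \tag{6}
$$
The last step uses boundedness or the Paley–Zygmund inequality.

We next fix two sequences $\delta$ and $m$. For parts (a) and (b) of Theorem 2, put
$$
s_n=\max\Big\{\frac1{\log n},\ \sup_{k\ge n^{1/4}}\Omega_k\Big\},\qquad\delta^2=s_nn^{-2/3},\qquad m=\lceil s_n^{3/4}n^{1/2}\rceil ,
$$
so that $s_n\to\Omega$. For part (c), put $\delta^2=n^{-a/(a+1)}$ and $m=\lceil nr_n(a)\rceil$. Let $\mu_j$ be the ordered eigenvalues of $\Gamma$, $\sigma_j^2=\min(\delta^2,\mu_j)$ and $\gamma=m/\sqrt n$. In all cases,
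$$
\log n\le n\delta^2,\qquad\delta\le n^{-1/4}\le h,\qquad\delta h\le Cm/n,\qquad m\ge n^{1/4}, \tag{7}
$$
$$
\sum_j\sigma_j^2\le Cn\delta^4,\qquad\sum_{j\le m}(\sigma_j^2/j)^{1/3}\le C\gamma^{4/3},\qquad\sum_{j>m}\sigma_j^2\le C\gamma^4/m. \tag{8}
$$
For (7), note that $a/(a+2)-a/(2a+2)\le1/6<2/11$ when $a\le2$. For (8), use the interlacing inequality $\mu_{j+p}\le\lambda_j$. In part (c), the bounds then follow by summation. In parts (a) and (b), monotonicity gives $(j/2)(\lambda_j/j)^{1/3}\le\Omega_{\lfloor j/2\rfloor}$, so $\lambda_j\le8s_n^3j^{-2}$ for $j\ge3n^{1/4}$. This gives the third bound, and it gives the first on splitting the sum at $k_0=\lceil s_nn^{1/3}\rceil$. The middle sum is at most $C(\delta k_0)^{2/3}+\Omega_{k_0}\le Cs_n$, since $m\le k_0^2$.

Write $[u]_t^2=\|u\|_\Gamma^2+t^2\|u\|^2$, and let $P_N$ denote the average over $I_3$. Lemmas 1–3 assume the conditions of the relevant part of Theorem 2.

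**Lemma 1** *We have*

*(i) $\sup_{u\ne0}\|u\|_N/[u]_\delta=O_p(1)$;*

*(ii) $\sup\{|\langle u,S(s)\rangle|/[u]_\delta:u\neq0,\ T_1(s)\le c_1\}=O_p(\delta)$;*

*(iii) $\sup\{\|b-b_0\|_\Gamma:b\text{ is accepted}\}=O_p(\delta)$.*

*Proof* Let $W_\delta=(\Gamma+\delta^2)^{-1/2}W$. By (8), $E\|W_\delta\|^2\le Cn\delta^2$. By C1, $E\|W_\delta\|^4$ is at most $C\delta^{-2}E\|W_\delta\|^2$ or $C(E\|W_\delta\|^2)^2$, and both are $O(n)$. Hence $P_N(W_\delta\otimes W_\delta)$ is within $O_p(1)$ of its mean in Hilbert–Schmidt norm. The mean has operator norm at most one, which proves (i).

Let $\hat\Gamma=P_N(W\otimes W)$, and let $\Pi$ be the matrix with entries $N^{-1}\langle W_i,(\hat\Gamma+\delta^2)^{-1}W_j\rangle$. Then $0\preceq\Pi\preceq I$. Adding $\delta^2(1-\|u\|^2)$ inside the supremum shows that $T_1(s)\le\delta^2+s^T\Pi s/N$. By Ky Fan's inequality, the eigenvalues of $\hat\Gamma$ satisfy $E\sum_{j>k}\hat\mu_j\le\sum_{j>k}\mu_j$ for every $k$. Thus $E\operatorname{tr}\Pi\le\sum_j\min(1,\mu_j/\delta^2)\le Cn\delta^2$. Under $P^*$, the mean and variance of $s^{*T}\Pi s^*$ are at most $C\operatorname{tr}\Pi$. Chebyshev's inequality and (7) give $c_1=O_p(\delta^2)$. Inserting $\pm\delta u/[u]_\delta$ in the definition of $T_1$ and using (i) proves (ii).

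For (iii), consider the convex function
$$
D(u)=P_N\{\rho_\tau(\varepsilon-\langle u,W\rangle)-\rho_\tau(\varepsilon)+\psi(\varepsilon)\langle u,W\rangle\}.
$$
It vanishes at zero. Since $\psi$ is a subgradient of $\rho_\tau$,
$$
D(u)\le\langle u,S(s(b_0))-S(s(b_0+u))\rangle .
$$
Fix $M\ge1$, and suppose that $b_0+u$ is accepted with $\|u\|_\Gamma>M\delta$. Let $u'=\kappa u$, with $\kappa\in(0,1)$ chosen so that $\|u'\|_\Gamma=M\delta$. Every element of $U_{M\delta}$ has $[\cdot]_\delta$-norm at most $CM\delta$. With probability tending to one, $T_1(s(b_0))\le c_1$. Then (ii) gives $D(u')\le\kappa D(u)\le M\,O_p(\delta^2)$, where the $O_p$ term does not depend on $M$.

On the other hand, (6) shows that the mean function $ED$ is at least $cM^2\delta^2$ at $u'$, and (F1) gives
$$
E\sup_{U_{M\delta}}|D-ED|\le CM\delta\,(E\|W_\delta\|^2/N)^{1/2}\le CM\delta^2 .
$$
The upper limit of the probability that such a $u$ exists therefore tends to zero as $M\to\infty$. □

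**Lemma 2** $[\hat v-v]_h=O_p(h)$.

*Proof* By (F1), the empirical excess check loss on $I_1$ differs from its mean by $O_p(n_0^{-1/2})$, uniformly on $U_1$. Convexity and (6) imply that $\tilde u=\tilde b-b_0$ satisfies $\|\tilde u\|_\Gamma\le n^{-1/5}=o(h)$ with probability tending to one. Condition on $I_1$ and on this event.

The conditional mean of $\hat A$ is $\bar A=E\{\tilde f(W)W\otimes W\}$, where $|\tilde f(W)-f(0\mid W)|\le C(h+|\langle\tilde u,W\rangle|)$. By (5) and the Cauchy–Schwarz inequality, uniformly in $x\in\mathcal H$,
$$
|\langle x,(\bar A-A)x\rangle|\le o(1)[x]_h^2,\qquad|\langle x,(\bar A-A)v\rangle|\le Ch\|x\|_\Gamma .
$$
Also $E\|\hat A-\bar A\|_{HS}^2\le C/(n_0h)=o(h^4)$. For $x=\hat v-v$ we have $(\hat A+h^2)x=(A-\hat A)v-h^2v$. Take the inner product with $x$ and use $A\succeq f_-\Gamma$. This gives $c[x]_h^2\le Ch[x]_h$ with probability tending to one. □

**Lemma 3** *Let $\nu(u)=(P_N-P)\,V\{I(\varepsilon\le\langle u,W\rangle)-I(\varepsilon\le0)\}$. For each fixed $M$,*
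$$
E\sup_{u\in U_{M\delta}}|\nu(u)|\le Cm/n .
$$

*Proof* We have $V=\int_0^\infty\operatorname{sign}(V)I(|V|>t)\,dt$ and $\int_0^\infty P(|V|>t)^{1/4}dt<\infty$. It is therefore enough to replace $V$ by a function $\omega(W)$ with $|\omega|\le1$ and $P(\omega\ne0)=q$, and to prove the bound $Cq^{1/4}m/n$. If $q^{1/4}m<2$, the trivial bound $2q$ suffices, because $m^4\ge n$. Otherwise choose $J\ge1$ with $2^J\le q^{1/4}m<2^{J+1}$.

*Step 1: approximation.* In the eigenbasis of $\Gamma$, write $\langle u,W\rangle=x\cdot\zeta$, where the coordinates $\zeta_j$ are orthonormal in $L^2(P)$. For $u\in U_{M\delta}$ we have $\sum_jx_j^2/\sigma_j^2\le C_M^2$, with null directions omitted. We now index $\nu$ by $x$.

Divide the indices into the blocks $[2^l,2^{l+1})$, $0\le l<J$, and a last block $[2^J,\infty)$, numbered $J$. Let $r_l$ be the norm of $x$ on block $l$, and let $a_l=C_M\sigma_{2^l}$. Then $\sum_lr_l^2/a_l^2\le1$. By Hölder's inequality and (8),
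$$
\sum_{l\le J}(2^lr_l)^{1/2}\le\Big\{\sum_{l\le J}(2^la_l)^{2/3}\Big\}^{3/4}\le C\gamma. \tag{9}
$$

For $l<k\le J$ and $0\le i\le4k$, take a minimal $8^{l-k}2^{-i}a_l$-net of the ball of radius $2^{-i}a_l$ in block $l$. Form the union of these nets over $i$ and add the origin. Define $\pi_kx$ by replacing each block $l<k$ of $x$ by its nearest point in this union, and all other blocks by zero. Then $\pi_0x=0$. The logarithm of the number of values of $\pi_k$ is at most
$$
\sum_{l<k}\{\log(4k+2)+2^l\log(3\cdot8^{k-l})\}\le C2^k .
$$
Moreover,
$$
|x-\pi_kx|\le2\sum_{l<k}8^{l-k}r_l+\sum_{l\ge k}r_l+k16^{-k}a_0 .
$$
Taking square roots term by term, summing the geometric series and using (9), we get
$$
\sum_{k\le J}(2^k|x-\pi_kx|)^{1/2}\le C\gamma. \tag{10}
$$

*Step 2: chaining.* The summands in $\nu(x')-\nu(x'')$ are bounded, and their variance is at most $CE\{\omega^2|(x'-x'')\cdot\zeta|\}\le C\sqrt q\,|x'-x''|$. Apply Bernstein's inequality and a union bound over the values of $(\pi_k,\pi_{k-1})$ and over $k$. This gives a random variable $\Lambda$ with $E\Lambda\le C$ such that, for all $x$ and $1\le k\le J$,
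$$
|\nu(\pi_kx)-\nu(\pi_{k-1}x)|\le\Lambda\big\{(2^k\sqrt q\,|\pi_kx-\pi_{k-1}x|/N)^{1/2}+2^k/N\big\}.
$$
By (10), $E\sup_x|\nu(\pi_Jx)|\le Cq^{1/4}m/n$.

*Step 3: the remainder.* Put $d=2^J$. By (8), $\sigma_j\le C\gamma^2/j$ for $j\le m$, and hence $\sum_{j\ge d}\sigma_j^2\le C\gamma^4/d$. By (10), $|x-\pi_Jx|\le C\gamma^2/d$. All remainders $x-\pi_Jx$ therefore lie in a fixed ellipsoid $\mathcal E$ whose semi-axes are at most $C\gamma^2/d$ and have sum of squares at most $C\gamma^4/d$.

Fix a value $x^0$ of $\pi_J$ and let $\varrho=\varepsilon-x^0\cdot\zeta$. The number of nonzero summands that change between $x^0$ and $x^0+y$, for $y\in\mathcal E$, is at most
$$
T(x^0)=\sup_{y\in\mathcal E}\sum_{i\in I_3}I(\omega_i\ne0)\,I(|\varrho_i|\le|y\cdot\zeta_i|).
$$
For any $t>0$,
$$
I(|\varrho|\le|s|)\le I(|\varrho|\le t)+I(|\varrho|>t)\min\{1,(2|s|/|\varrho|-1)_+\}.
$$
As a function of $s$, the last term vanishes at zero and has Lipschitz constant $2I(|\varrho|>t)/|\varrho|$. Given $W$, its mean is at most $C|s|$, and $E\{I(|\varrho|>t)\varrho^{-2}\mid W\}\le C/t$. By (F1),
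$$
ET(x^0)\le C\big\{Nqt+N\sqrt q\,\gamma^2/d+(N\gamma^4/(dt))^{1/2}\big\}.
$$
Take $t=d/(qN)$. Since $N\sqrt q\,\gamma^2\le\sqrt q\,m^2\le4d^2$, we obtain $ET(x^0)\le Cd$. There are at most $\exp(Cd)$ values of $x^0$, so (F2) gives $E\max_{x^0}T(x^0)\le Cd$. The corresponding change in the population mean is at most $C\sqrt q\,\gamma^2/d\le Cd/N$. Thus $E\sup_x|\nu(x)-\nu(\pi_Jx)|\le Cd/N\le Cq^{1/4}m/n$. □

*Proof of Theorem 1* Condition on the observations in $I_1\cup I_2$ and the covariates in $I_3$. This fixes $T_1$, $T_2$, $c_1$ and $c_2$, and $s(b_0)$ has the same law as $s^*$. Hence $b_0$ is accepted with probability at least $1-\alpha$. □

*Proof of Theorem 2* By Lemmas 1(i) and 2, $\|\hat v-v\|_N=o_p(1)$. Lindeberg's theorem, applied under $P^*$ to $N^{-1/2}\sum_is_i^*V_i$, then gives $\sqrt N\,c_2\to z\sigma$ in probability. By Lemmas 1(ii) and 2, uniformly over accepted $b$,
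$$
|\langle v,S(s(b))\rangle|\le c_2+O_p(\delta h).
$$
For $b=b_0+u$ we have the identity
$$
\langle v,S(s(b))\rangle=P_NV\psi(\varepsilon)-E\big[V\{F(\langle u,W\rangle\mid W)-\tau\}\big]-\nu(u).
$$
By C2, C3 and (5), the expectation equals $\ell(u)+O(\|u\|_\Gamma^2)$. Also $P_NV\psi(\varepsilon)=\Xi_n+o_p(n^{-1/2})$, because $N/n\to1$. Lemma 1(iii), Lemma 3 and (7) now yield
$$
\sup_{t\in\hat C_n}|t-\ell(b_0)-\Xi_n|\le z\sigma n^{-1/2}+o_p(n^{-1/2})+O_p(m/n).
$$
In parts (a), (b) and (c), $m/n$ is $o(n^{-1/2})$, $O(n^{-1/2})$ and $O(r_n(a))$, respectively. □

We turn to the lower bounds. Let $\varphi$ be the standard normal density.

**Lemma 4** *Let $\xi=\xi(W)\in\mathbb R^d$ satisfy $E\xi\xi^T=I$ and (3). Let $H(W,y)$ take values in a Hilbert space, be twice continuously differentiable in $y\in\mathbb R$, and vanish unless $|\xi|^2\ge d/4$. Suppose that, for $j=0,1,2$,*
$$
\int y^jH(W,y)\varphi(y)\,dy=0,\qquad\sup_y\|\partial_y^jH(W,y)\|^2\le\kappa(W).
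$$
*For independent $g,g'\sim N(0,I_d)$, put $G=g\cdot\xi/|\xi|$, $G'=g'\cdot\xi/|\xi|$ and $\Psi(g,g')=E_W\langle H(W,G),H(W,G')\rangle$. With $\bar\kappa=\|\kappa\|_{L^2}$, we have*
$$
\|\Psi\|_{L^q}\le Cq\bar\kappa/d\quad(q\ge2),\qquad\|\Psi\|_{L^2}\le C\bar\kappa d^{-3/2}.
$$

*Proof* By duality, every $\chi\in L^2(P)$ satisfies
$$
|E\chi\xi|\le\|\chi\|_{L^2},\qquad\|E\chi(\xi\xi^T-I)\|_{HS}\le C\|\chi\|_{L^2}. \tag{11}
$$
Take $\chi=d|\xi|^{-2}\langle\partial_yH(W,G),\partial_yH(W,G')\rangle$, so that $|\chi|\le4\kappa$, and let $M(g,g')=E_W\chi$. Given $W$, the variable $G$ is standard normal, and $\int\partial_yH\,\varphi=\int yH\varphi=0$. Thus $M$ has mean zero in $g$. By (11), $|\nabla_gM|\le8\bar\kappa/\sqrt d$. So (F3) gives $\|M\|_{L^q}\le C\bar\kappa\sqrt{q/d}$.

The mixed derivative of $\Psi$ is
$$
\nabla_g\nabla_{g'}\Psi=d^{-1}\{MI+E_W\chi(\xi\xi^T-I)\}.
$$
Its operator norm is at most $C\bar\kappa/d$, and its Hilbert–Schmidt norm is at most $|M|/\sqrt d+C\bar\kappa/d$. Since $\nabla_g\Psi$ has mean zero in $g'$, (F3) gives $\||\nabla_g\Psi|\|_{L^q}\le C\sqrt q\,\bar\kappa/d$. Since $\Psi$ has mean zero in $g$, a second application proves the first bound.

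Let $\tilde W$ be an independent copy of $W$, with corresponding $\tilde\xi$ and $\tilde G$. Let $\varrho$ be the cosine of the angle between $\xi$ and $\tilde\xi$, set to zero if either has squared norm below $d/4$. The Hermite expansion of $H$ starts at degree three, so
$$
E\Psi^2=E_{W,\tilde W}\big\|E_g\,H(W,G)\otimes H(\tilde W,\tilde G)\big\|^2\le E\{\varrho^6\kappa(W)\kappa(\tilde W)\}\le\bar\kappa^2(E\varrho^{12})^{1/2}.
$$
Apply (3) to matrices of rank one and to the identity. This gives $E(\xi\cdot\tilde\xi)^{12}\le CE|\tilde\xi|^{12}\le Cd^6$, so $E\varrho^{12}\le Cd^{-6}$. □

Let $u^*=\ell/\|\ell\|^2$ and, from now on, $\zeta=\langle u^*,W\rangle$. By C4, $\zeta$ has moments of all orders.

**Lemma 5** *Under the conditions of Theorem 3, there are constants $B\ge1$ and $c_0\in(0,1)$ with the following property. Fix $\epsilon>0$ and a sequence $t_n\to0$. For each large $n$, let there be disjoint finite sets $J_1,\dots,J_K$ of indices with positive eigenvalues, integers $d_k<|J_k|$, numbers $w_k>0$ and functions $x_k=x_k(\zeta)\ge0$. Put $H_k=\{d_k/(nw_k)\}^{1/2}$, and suppose that*

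*(i) $\sum_kw_k^2/\min_{j\in J_k}\lambda_j\le c_0$;*

*(ii) $d_k\ge n^\epsilon$, $\ nw_k^2\le n^{-\epsilon}d_k^{1/2}$, $\ H_{k+1}\ge2BH_k$ and $H_K\le1$;*

*(iii) $\|x_k\|_{L^4}\le c_0H_k$, $\ x_k\le c_0(2B)^{k-K}$, and $\sum_kw_kx_k\ge t_n|\zeta|$ whenever $|\zeta|\le n^\epsilon$.*

*Then for every $|t|\le t_n$ there is a mixture of laws $Q^n$, with $(Q,b)\in\mathcal N(P)$ and $\ell(b)=\ell(b_0)+t$, whose total variation distance from $P^n$ tends to zero uniformly in $t$.*

*Proof* By (ii), $w_k\le n^{-\epsilon}H_k^2$. Hence $\sum_kw_k\le2n^{-\epsilon}$ and $H_1^2\ge1/n$, so $K\le C\log n$.

*Step 1: the prior.* Choose an isometry $O_k:\mathbb R^{d_k}\to\mathbb R^{J_k}$ whose range is orthogonal to the vector $(\lambda_j^{-1/2}\ell(0,\phi_j))_{j\in J_k}$. Let $\xi^{(k)}=O_k^T(\xi_j)_{j\in J_k}$. This vector has identity second moment matrix and satisfies (3). Draw independent $g_k\sim N(0,I_{d_k})$, and set
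$$
b=b_0+tu^*+(0,\Delta),\qquad\Delta=\sum_kw_kd_k^{-1/2}\sum_{j\in J_k}(O_kg_k)_j\lambda_j^{-1/2}\phi_j .
$$
Then $\ell(b)=\ell(b_0)+t$. With probability tending to one, $|g_k|^2\le2d_k$ for all $k$. In that case $\|\Delta\|^2\le2c_0$ by (i), and $b\in\mathcal B$ if $c_0$ is small. Define
$$
G_k=\frac{g_k\cdot\xi^{(k)}}{|\xi^{(k)}|},\qquad\tilde w_k=\frac{w_k|\xi^{(k)}|}{\sqrt{d_k}},\qquad q_0=t\zeta,\qquad q_k=q_{k-1}+\tilde w_kG_k .
$$
Thus $q_K=\langle b-b_0,W\rangle$. Call $W$ *regular* if $|\zeta|\le n^\epsilon$ and $w_k/2\le\tilde w_k\le2w_k$ for all $k$. By C4, $W$ is regular with probability $1-o(1/n)$. Given a regular $W$, the $G_k$ are independent standard normal variables.

*Step 2: an auxiliary function.* We need a smooth function $\Phi(s,y)$ with
$$
\Phi(y,y)=1,\qquad\int y^j\Phi(s,y)\varphi(y)\,dy=0\quad(j=0,1,2). \tag{12}
$$
Let $L$ be smooth and compactly supported with $L(0)=1$. The functions $L_j(s)=\int y^jL(s-y)\varphi(y)dy$ decrease rapidly, as do their derivatives. Choose smooth $p_j^+$ supported in $[1,2]$ and $p_j^-$ supported in $[-2,-1]$ with $\int y^ip_j^\pm(y)\varphi(y)dy=I(i=j)$ for $0\le i,j\le2$. Quadratic polynomials multiplied by a fixed nonnegative bump will do. Let $\varsigma$ be smooth, equal to zero on $(-\infty,-1]$ and to one on $[1,\infty)$. Then
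$$
\Phi(s,y)=L(s-y)-\sum_{j=0}^2L_j(s)\big[\varsigma(s)p_j^-(y)+\{1-\varsigma(s)\}p_j^+(y)\big]
$$
satisfies (12). It is bounded together with all its partial derivatives, and $\sup_y\int(\partial_s\partial_y^j\Phi)^2ds<\infty$ for $j\le2$.

*Step 3: the conditional laws.* We modify the conditional distribution function $F_0=F(\cdot\mid W)$ of $Y-\langle b_0,W\rangle$ in $K$ stages, suppressing $W$ in the notation. Write $f_k=F_k'$. If $W$ is not regular, put $F_k=F_0$ for all $k$.

Suppose that $W$ is regular. By (iii) and C2, we can write
$$
F_0(t\zeta)-\tau=\sum_km_k,\qquad|m_k|\le Cw_kx_k,
$$
where the $m_k$ do not depend on $g_1,\dots,g_K$. Choose $u_0>0$ such that $f_0\ge f_-/2$ on $[-4u_0,4u_0]$. Let $\chi$ be smooth, equal to one on $[-u_0,u_0]$ and to zero outside $[-2u_0,2u_0]$. Let $y^\circ$ denote $y$ clipped to $[-\log n,\log n]$. Define recursively
$$
D_k(y)=F_{k-1}(q_{k-1}+\tilde w_ky^\circ)-F_{k-1}(q_{k-1}),\qquad\bar D_k=\int D_k\varphi,\qquad a_k=\bar D_k+m_k,
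$$
$$
F_k(u)=F_{k-1}(u)-\chi(u/2)\{D_k(G_k)-\bar D_k\}-a_k\chi(u)\,\Phi\Big(\frac{u-q_{k-1}}{\tilde w_k},G_k\Big). \tag{13}
$$
Note that $F_{k-1}$, $q_{k-1}$, the function $D_k$ and $a_k$ do not depend on $g_k$.

We check that each $F_k$ is a distribution function. Let $\mathcal E_k=\sup_u|f_k-f_0|$, and assume that $\mathcal E_{k-1}\le f_-/4$. Then $D_k$ is $Cw_k$-Lipschitz and $|D_k|\le Cw_k\log n$. The linear term $f_0(q_{k-1})\tilde w_ky^\circ$ has mean zero, so $|\bar D_k|\le C(w_k\mathcal E_{k-1}+w_k^2)$. It follows that
$$
|a_k|\le Cw_k(\mathcal E_{k-1}+x_k+w_k),\qquad\mathcal E_k\le B(\mathcal E_{k-1}+x_k+w_k\log n),
$$
where $B$ depends only on $\Phi$, $\chi$ and the constants in C2. This defines $B$. Iterating,
$$
\mathcal E_k\le\bar{\mathcal E}_k:=\sum_{l\le k}B^{k-l+1}(x_l+w_l\log n).
$$
Since $w_l\log n\le c_0H_l$ for large $n$, conditions (ii) and (iii) give
$$
\bar{\mathcal E}_k\le4Bc_0,\qquad\|\bar{\mathcal E}_k\|_{L^4}\le4Bc_0H_k,\qquad|a_k|\le Cw_k\bar{\mathcal E}_k. \tag{14}
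$$
The induction closes if $4Bc_0\le f_-/4$. Then $f_k\ge f_-/4$ on $[-4u_0,4u_0]$, and $F_k=F_0$ outside this interval, as required.

*Step 4: the quantile restriction.* Suppose that $W$ is regular and that $|G_k|\le\log n$ for all $k$. Then $\max_k|q_k|\le Cn^{-\epsilon}\log n\le u_0$. By (12) and (13),
$$
F_k(q_k)=F_{k-1}(q_k)-D_k(G_k)+\bar D_k-a_k=F_{k-1}(q_{k-1})-m_k .
$$
Summing over $k$ gives $F_K(q_K)=\tau$ exactly.

Define $Q$ by keeping the law of $W$ and giving $Y-\langle b_0,W\rangle$ the distribution function $F_K$ in the case just considered. In every other case, give $Y-\langle b,W\rangle$ the distribution function $F_0$. Then $Q$ satisfies (1) with parameter $b$. Its error density is $f_K(\cdot+q_K)$ or $f_0$, so $(Q,b)\in\mathcal N(P)$ whenever $b\in\mathcal B$.

Let $Q_k$ be the law defined by $F_k$ without this last modification, and let $\mathbb M_k$ be the prior average of $Q_k^n$. Thus $\mathbb M_0=P^n$. The modification has prior-averaged probability $o(1/n)$ for each observation. Hence the mixture of $Q^n$, with the prior conditioned on $b\in\mathcal B$, is within $o(1)$ of $\mathbb M_K$ in total variation.

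*Step 5: total variation.* Fix $g_1,\dots,g_{k-1}$. Let $\Upsilon_1(W,G_k)$ and $\Upsilon_2(W,G_k)$ be the $u$-derivatives of the two corrections in (13), divided by $f_{k-1}^{1/2}$ and regarded as elements of $L^2(du)$. They are zero if $W$ is not regular. Their supports are disjoint up to a null set. For an independent copy $g_k'$ of $g_k$, let $\Psi_i=E_W\langle\Upsilon_i(W,G_k),\Upsilon_i(W,G_k')\rangle$. The chi-square divergence $\mathcal D_k$ of $E_{g_k}Q_k^n$ from $Q_{k-1}^n$ satisfies
$$
1+\mathcal D_k=E(1+\Psi_1+\Psi_2)^n\le\{E\exp(2n\Psi_1)\,E\exp(2n\Psi_2)\}^{1/2}.
$$

The function $\Psi_1$ has mean zero in $g_k$. By the bounds on $D_k$, its Lipschitz constant in $g_k$ is at most $Cw_k^2d_k^{-1/2}\log n$. By (F3) and (ii),
$$
E\exp(2n\Psi_1)\le\exp(Cn^{-2\epsilon}\log^2n).
$$

By (12) and (14), Lemma 4 applies to $\Upsilon_2$ with $\kappa=Cw_k\bar{\mathcal E}_k^2$, since $\|\partial_y^j\Upsilon_2\|^2\le Ca_k^2/w_k$. Here $\bar\kappa\le Cc_0^2d_k/n$. Therefore $\|n\Psi_2\|_{L^q}\le Cc_0^2q$ and $\|n\Psi_2\|_{L^2}\le Cd_k^{-1/2}$. For small $c_0$, the first bound gives $E\exp(4n|\Psi_2|)\le2$. Consequently,
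$$
E\exp(2n\Psi_2)\le1+E\{2n|\Psi_2|\exp(2n|\Psi_2|)\}\le1+Cd_k^{-1/2}.
$$

Thus $\mathcal D_k\le Cn^{-\epsilon/2}$, uniformly in $g_1,\dots,g_{k-1}$ and $t$. By convexity, the total variation distance between $\mathbb M_k$ and $\mathbb M_{k-1}$ is at most $Cn^{-\epsilon/4}$. Summing over $k\le K\le C\log n$ completes the proof. □

*Proof of Theorem 3* Whenever Lemma 5 applies, the coverage assumption gives
$$
\inf_{|t|\le t_n}P^n\{\ell(b_0)+t\in C_n\}\ge1-\alpha-o(1). \tag{15}
$$
The expected fraction of $\ell(b_0)+[-t_n,t_n]$ missed by $C_n$ is then at most $\alpha+o(1)$. By Markov's inequality,
$$
P^n(|C_n|\ge t_n)\ge1-2\alpha-o(1). \tag{16}
$$
Fix an integer $D\ge16B^3$. We use the blocks $J_k=\{j:D^{k-1}<j\le D^k\}$ with $d_k=D^{k-1}$. When Lemma 5 is applied, the selected blocks are renumbered in increasing order.

*Parts (a) and (b), and part (c) with $a=2$.* Let $y_k=\min(D^k\lambda_{D^k}^{1/2},n^{0.01})$. Select those $k$ with $n^{0.42}\le D^k\le n^{0.48}$ and $y_k\ge n^{-0.01}$, and let $\Lambda_n=\sum y_k^{2/3}$ over the selected $k$. If none is selected, take $t_n=0$. Otherwise put $\epsilon=0.01$, $c_3=c_0/(1+\|\zeta\|_{L^4})$ and
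$$
w_k=c_0^{1/2}y_k^{4/3}\Lambda_n^{-1/2}D^{-k},\qquad x_k=c_3H_k|\zeta|\,I(|\zeta|\le n^\epsilon).
$$
Condition (i) holds because $w_k^2/\lambda_{D^k}\le c_0y_k^{2/3}/\Lambda_n$. Since $w_k\le y_kD^{-k}$, we have $nw_k^2d_k^{-1/2}\le Cn^{-0.03}$. Also
$$
H_k^2=\frac{D^{2k-1}\Lambda_n^{1/2}}{c_0^{1/2}\,n\,y_k^{4/3}}\le Cn^{-0.07/3}(\log n)^{1/2}=o(n^{-2\epsilon}).
$$
Because $y_{k+1}\le Dy_k$, successive selected values of $H_k$ increase by a factor of at least $D^{1/3}\ge2B$. Conditions (ii) and (iii) follow, with
$$
t_n=c_3\sum_kw_kH_k=c\,n^{-1/2}\Lambda_n^{3/4}.
$$
By monotonicity, $\sum_{D^k<j\le D^{k+1}}(\lambda_j/j)^{1/3}\le D(D^k\lambda_{D^k}^{1/2})^{2/3}$. Hence
$$
\Lambda_n\ge\min\Big\{n^{0.02/3},\ D^{-1}\sum_{n^{0.43}<j\le n^{0.48}}(\lambda_j/j)^{1/3}\Big\}-o(1). \tag{17}
$$
If $\lambda_j\ge cj^{-2}$, then $\Lambda_n\ge c\log n$, and (16) proves part (c) for $a=2$.

Since $48/43>1.1$ and $1.1^8>2$, every interval $(k,k^2]$ with large $k$ is covered by eight intervals of the form $(n^{0.43},n^{0.48}]$, with $n\ge k$. If $\Omega=\infty$, (17) therefore gives $\limsup\Lambda_n=\infty$, and (16) proves part (b).

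If $\Omega>0$, the same argument gives $t_n\ge c\,n^{-1/2}$ along a subsequence. Under (4), the central limit theorem would give
$$
\limsup_nP^n\{\ell(b_0)+c\,n^{-1/2}\in C_n\}\le P\{|N(0,1)-c/\sigma|\le z\}<1-\alpha .
$$
This contradicts (15) and proves part (a).

*Part (c) with $1<a<2$.* Let $D^{k_*}$ be the largest power of $D$ not exceeding $c_4n^{2/(a+2)}$. Select $k=k_*-l$ for $0\le l\le\lceil\epsilon\log_2n\rceil$. Let $\mathcal A_0=\{|\zeta|\le1\}$ and $\mathcal A_l=\{2^{l-1}<|\zeta|\le2^l\}$ for $l\ge1$. Put
$$
w_k=D^{l/2}D^{k_*-1}/n,\qquad x_k=c_5\,2^lD^{-l/2}I(\mathcal A_l),\qquad t_n=c_5D^{k_*-1}/n .
$$
Then $H_k=D^{-3l/4}$. The sum in (i) is at most $Cc_4^{a+2}\sum_lD^{l(1-a)}$, which is below $c_0$ for small $c_4$.

At $l=0$, we have $d_k\asymp n^{2/(a+2)}$ and $nw_k^2d_k^{-1/2}\asymp n^{-(a-1)/(a+2)}$. At the other levels these quantities change by factors of at most $D^{3l/2}$. Hence (ii) holds for small $\epsilon$.

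Since $D^{1/2}\ge4B$, we have $x_k\le c_5(2B)^{-l}$. Since $\zeta$ has all moments, $\|x_k\|_{L^4}\le c_5P(\mathcal A_l)^{1/4}\le Cc_5D^{-3l/4}$. On $\mathcal A_l$, $w_kx_k=2^lt_n\ge t_n|\zeta|$. Thus (iii) holds for small $c_5$. Finally $t_n\asymp n^{-a/(a+2)}$, and (16) completes the proof. □
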